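# Minimax rates, up to logarithms, in nonlinear AR(1)-models with irregular innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean and the volatility of a nonlinear first-order autoregression are estimated in $L_{p'}$, $1\le p'<\infty$, over two Besov bodies with $s_i>1+1/p_i$. Hoffmann (1999) obtained rates that are optimal for Gaussian innovations. We allow the innovation density to behave like $x^{a-1}$, $1\le a<2$, at one or both ends of its support, and we determine the minimax rate of each function up to logarithmic factors. We assume an occupation condition on the chain, a volatility bounded below, an exponential moment and, for the lower bounds, a differentiability condition on the density. With two singular ends, both rates are polynomially faster than Hoffmann's, and the rate for one function can depend on the smoothness of the other. If the density is unknown, the exponent is capped at $1/2$ and is otherwise unchanged. Adaptation to the smoothness is obtained when the two bodies have the same indices.

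*Keywords:* Minimax estimation; Autoregression; Volatility; Besov spaces; Nonregular models; Support boundary

## 1. Introduction

### 1.1. Motivation

Hoffmann (1999) studied the mean $m$ and the conditional variance $\sigma^2$ of a nonlinear AR(1) process under separate Besov constraints. Put

$$A(s,p;a)=\frac{s}{as+1}\wedge\frac{s-1/p+1/p'}{a(s-1/p)+1}.\tag{1.1}$$

For $s_i>1+1/p_i$ and an unknown innovation law, he showed that each function can be estimated in $L_{p'}$ at the rate $n^{-A(s_i,p_i;2)}$, up to logarithms. His matching lower bound is for Gaussian innovations. Baraud et al. (2001) and Comte and Rozenholc (2002) obtained rates of the same type by model selection. The slower rates caused by a very rough mean were studied in regression by Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026).

Many innovation laws, such as the uniform, exponential and truncated Gaussian, have infinite Fisher information. Faster rates are then familiar in parametric models (Ibragimov and Has'minskii, 1981; Davis and McCormick, 1989). For a single Hölder function and an error density of order $x^{a-1}$ at its endpoint, the rate is $n^{-s/(as+1)}$; see Härdle et al. (1995) and, for adaptation, Jirak et al. (2014). Related results are due to Chichignoud (2012), Meister and Reiß (2013) and Baraud et al. (2017). Reiß and Selk (2017) showed that averages of a boundary can be estimated faster than the boundary itself.

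When $m$ and $\sigma$ are both unknown, each boundary of the conditional support involves both functions. To our knowledge, the resulting rates have not been determined, even for Hölder classes and independent data. We determine them, up to logarithms, on Hoffmann's whole range of Besov indices and losses.

For example, take uniform innovations, known to be so, and Hölder exponents $1<s_1\le s_2$. The minimax exponents are

$$\frac{s_1}{s_1+1}\ \text{ for } m,\qquad \frac{s_2}{2s_2+1}\cdot\frac{2s_1+1}{s_1+1}\ \text{ for }\sigma^2 .$$

If $s_1<s_2$, the second exponent is strictly larger than the one obtained by estimating the two boundaries and subtracting. It is strictly smaller than the single-function exponent $s_2/(s_2+1)$.

### 1.2. Outline

We observe $X_1,\dots,X_n$, where

$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\qquad X_0=x_0,\tag{1.2}$$

and the $\varepsilon_t$ are i.i.d. with density $g$, mean 0 and variance 1. A finite endpoint $z$ of the support of $g$ produces an *edge* $m+z\sigma$ in the scatter plot of the pairs $(X_t,X_{t+1})$.

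Like Hoffmann, we reduce the problem to regression with martingale noise. Suppose that an edge of order $a$ is known up to an error $e$. By inverting an Abel equation we build a statistic with mean close to $R\Psi(e/R)$ and variance of order $R^{2-a}$. Here $R$ is a small scale and $\Psi$ is a fixed odd function.

We use the same $\Psi$ at both edges. The errors due to the nuisance function then cancel, even where they exceed $R$. This is what allows spatially inhomogeneous functions.

For the lower bound, undetectable oscillations of the nuisance function are used to blur the edges. The main step bounds the Fisher information of the resulting mixture of Markov chains.

### 1.3. Contents

Section 2 lists the assumptions and Section 3 constructs the estimators. The theorems are stated in Section 4 and proved in Section 5.

## 2. Assumptions

Let $D=[0,1]$, and let $B_{spq}(M)$ be the ball of radius $M$ of the Besov space on $D$. Split the times $0,\dots,n-1$ into three consecutive *blocks*, of equal length up to rounding.

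**A1.** *Local assumptions.* We have $m\in B_{s_1p_1q_1}(M)$, $\sigma^2\in B_{s_2p_2q_2}(M)$ and $\sigma\ge1/M$ on $D$. Here $1\le p_k,q_k\le\infty$ and $\beta_k:=s_k-1/p_k>1$.

**A2.** *Occupation.* For each block and each interval $I\subset D$, the number of times $t$ in the block with $X_t\in I$ lies in $[n|I|/M,\,Mn|I|]$ with probability at least $1-Me^{-n|I|/M}$.

**A3.** *Innovations.* We have $g\le M$ and $Ee^{|\varepsilon|/M}\le M$. The support of $g$ is an interval with endpoints $-\infty\le z_-<z_+\le\infty$. Each side is of one of two types.

- *Singular, of order $a_\pm\in[1,2)$:* $|z_\pm|\le M$ and, for some $c_\pm\in[1/M,M]$,
$$|g(z_\pm\mp x)-c_\pm x^{a_\pm-1}|\le Mx^{a_\pm},\qquad 0<x<1/M.$$
- *Regular, of order $a_\pm=2$:* $\sqrt g$ is $\frac12$-Hölder with constant $M$ on the half-line $\pm[0,\infty)$.

We write $\mathcal G$ for the class defined by A3 with given $a_-,a_+,M$, and put

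$$a=a_-\wedge a_+,\qquad b=a_-\vee a_+ .$$

The next condition is used only for lower bounds.

**A4.** The density $g$ is positive and $C^1$ on $(z_-,z_+)$. On each side, one of the following holds:

- $z_\pm$ is finite and $g(x)/|x-z_\pm|^{a_\pm-1}$ extends to a positive $C^1$ function at $z_\pm$ (a *power endpoint*);
- $a_\pm=2$ and $\int(1+x^2)g'^2/g$ converges on that half-line.

**Remarks.**

1. After standardization, A3 and A4 cover the Gaussian, truncated Gaussian, uniform and exponential laws. They also cover the Gamma, Weibull and Beta laws with shape parameters at least 1.
2. Since $g\le M$, we have $E\varepsilon_+=E\varepsilon_-\ge1/(8M)$. By Cauchy–Schwarz, $P(\pm\varepsilon>c)\ge c$ for some $c=c(M)>0$. In particular $|z_\pm|\ge c$.
3. A2 replaces Hoffmann's condition on the invariant density. It involves all scales, but it does not require stationarity. The next lemma gives a sufficient condition.

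**Lemma 1.** *Suppose that, for $y\in D$, the transition density from $x$ to $y$ is at most $C$ for all $x$, and at least $c$ for $x$ in a set $K$. Suppose that each block contains at least $cn$ visits to $K$, with probability at least $1-Ce^{-cn}$. Then A2 holds for $M$ large enough.*

**Proof.** Each step enters $I$ with conditional probability at most $C|I|$. Each step from $K$ does so with conditional probability at least $c|I|$. Compare with binomial variables and apply Chernoff's bound. End effects change the count by at most one. This is harmless, since for $M\ge3$ there is nothing to prove unless $n|I|\ge M$. □

## 3. The estimating procedure

### 3.1. General setting

Write $Y_t=X_{t+1}$, $F_1=m$ and $F_2=\sigma$. Let $z$ be an endpoint of order $a$, and let $\bar z$ be the other endpoint. When they are finite, put $f=m+z\sigma$ and $\bar f=m+\bar z\sigma$.

Fix an integer $d\ge s_1\vee s_2$, a number $\beta_*\in(1,2)$ with $\beta_*\le\beta_1\wedge\beta_2$, and $\kappa$ with $1/3<\kappa<\beta_*/(2\beta_*+1)$. Set

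$$L=\log n,\qquad N=n/L^6,\qquad\tau_n=n^{-\kappa}.$$

Let $\omega_n=0$ if $g$ is known, and $\omega_n=Ln^{-1/2}$ otherwise. For $0<\delta,w\le1$, define

$$H_k(\delta,w)=(\delta w^{1/p_k})^{1/s_k}\vee\delta^{1/\beta_k}.\tag{3.1}$$

By Lemma 3 below, this is the scale at which $F_k$ is piecewise polynomial to accuracy $\delta$, outside a set of measure $w$.

A *cell* is a dyadic subinterval of $D$. Given a block, a cell $I$ and numbers $U_t$, let $\Pi_IU$ be the least squares polynomial of degree at most $d$ fitted to the points $(X_t,U_t)$ of the block with $X_t\in I$.

A *level* is a number $2^{-j}\tau_n$, $j\ge0$. Suppose we have a pilot estimator and estimators $G_\delta$ for all levels down to some smallest one. To *merge* them at $x$, start from the pilot and run through the levels in decreasing order. At level $\delta$, move the current value as close as possible to $G_\delta(x)$, but by at most $L\delta$. This is a variant of the selection rule of Lepski et al. (1997).

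Finally, fix an odd $\Psi\in C_c^\infty(-2,2)$ with $\Psi(t)=t$ on $[-1,1]$. For $1\le a<2$, put

$$\psi_a(t)=\frac1{\Gamma(a)\Gamma(2-a)}\int_0^\infty\Psi''(t+u)\,u^{1-a}\,du.\tag{3.2}$$

### 3.2. Algorithm

**Step 1 (first block).** On cells of length of order $n^{-1/(2\beta_*+1)}$, put $\tilde m=\Pi_IY$ and $\tilde\sigma^2=\Pi_I(Y^2)-\tilde m^2$.

Form the residuals $(Y_t-\tilde m(X_t))/\tilde\sigma(X_t)$ for $X_t\in D$. Let $\tilde z_\pm$ be their extremes, and let $Q_\pm(y)$ be the fraction of residuals within $y$ of $\tilde z_\pm$. With $y_n=n^{-1/6}$, declare a side singular if $Q_\pm(y_n)\ge Ly_n^2$. In that case set

$$\hat a_\pm=1\vee\log_2\frac{Q_\pm(2y_n)}{Q_\pm(y_n)},\qquad \hat c_\pm=\hat a_\pm Q_\pm(y_n)\,y_n^{-\hat a_\pm}.$$

Otherwise set $\hat a_\pm=2$. If $g$ is known, the true $z_\pm,a_\pm,c_\pm$ are used throughout. If it is unknown, the estimated orders are used to label the two sides and in all tuning constants.

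For later times with $X_t\in D$, define the *regular responses*

$$Z_{1,t}=Y_t,\qquad Z_{2,t}=\frac{\tilde\sigma^2(X_t)+(Y_t-\tilde m(X_t))^2}{2\tilde\sigma(X_t)}.$$

On a singular side, define the *edge statistic* at a trial value $u$ and a scale $R$ by

$$W^\pm_t(u,R)=\mp\frac{R^{1-\hat a_\pm}\tilde\sigma(X_t)^{\hat a_\pm}}{\hat c_\pm}\,\psi_{\hat a_\pm}\!\Big(\frac{\pm(u-Y_t)}R\Big).\tag{3.3}$$

We write $W$ and $\bar W$ for the statistics attached to $z$ and $\bar z$.

**Definition 1.** Let a cell $I$, a pilot $\tilde T$, a scale $R_0$ and statistics $U_t(P,R)$ be given. The *local fit* is a minimizer of

$$\max\big\{R^{-1}\|\Pi_IU(P,R)\|_{\infty,I}:\ R=2^jR_0\le n^{-1/3},\ j\ge0\big\}.$$

The minimum is over polynomials $P$ of degree at most $d$ with $\|P-\tilde T\|_{\infty,I}\le L\tau_n$, whose coefficients lie in $n^{-2}\mathbb Z$ when $I$ is rescaled to $[0,1]$.

**Step 2 (second block, only if $a<2$).** Put $\tilde f=\tilde m+\tilde z\tilde\sigma$. If $g$ is unknown, estimate $z$ by

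$$\hat z=\frac{\sum_t\{\tilde f(X_t)+W_t(\tilde f(X_t),n^{-1/3})-Y_t\}}{\sum_tZ_{2,t}},\tag{3.4}$$

where the sums run over $X_t\in D$. Estimate $\bar z$ in the same way if $b<2$.

For each level $\rho\ge N^{-1/a}\vee\omega_n$, let $\ell_\rho$ be the smallest dyadic length that is at least $1/(N\rho^a)$. On cells of this length, let $\hat f_\rho$ be the local fit with pilot $\tilde f$, with $R_0=L\rho$ and with

$$U_t(P,R)=W_t(P(X_t),R).\tag{3.5}$$

Merge the $\hat f_\rho$ into $\hat f$.

**Step 3 (third block).** Let $F_i$ be the target and put $j=3-i$. The smallest level $\delta_0$ is specified in Theorem 2. For each level $\delta\ge\delta_0$, put

$$w=(\delta_0/\delta)^{p'},\qquad w_k=w\vee\delta^{1/\beta_k}.$$

For $v\in(0,1]$, let $\rho(v)$ be the root of $N\rho^a\min_kH_k(\rho,v)=1$.

The *direct estimator* of $F_k$ uses cells whose length is the largest dyadic number not exceeding $H_k(\delta,w)$. If $b=2$, it is $\Pi_IZ_k$. If $b<2$, we use the identities

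$$m=\frac{\bar zf-z\bar f}{\bar z-z},\qquad\sigma=\frac{\bar f-f}{\bar z-z}.\tag{3.6}$$

Let $\mu,\bar\mu$ be the coefficients of $f,\bar f$ in the expression for $F_k$, computed from the estimated endpoints. The direct estimator is then the local fit with pilot $\tilde m$ or $\tilde\sigma$, with $R_0=L^3(\delta\vee\rho(w_k))$, and with

$$U_t(P,R)=\mu W_t\Big(\hat f(X_t),\frac R{|\mu|}\Big)+\bar\mu\bar W_t\Big(\frac{P(X_t)-\mu\hat f(X_t)}{\bar\mu},\frac R{|\bar\mu|}\Big).\tag{3.7}$$

Consider the condition

$$N\,H_k(\delta,w)\,\delta^2\,(\delta\vee\rho(w_k))^{b-2}\ge1.\tag{D$_k$}$$

If (D$_i$) holds, let $G_\delta$ be the direct estimator of $F_i$. Otherwise, obtain $G_\delta$ by solving $f=m+z\sigma$ for $F_i$ and substituting $\hat f_\delta$, $\hat z$ and the direct estimator of $F_j$.

**Definition 2.** The estimator $\hat F_i$ is obtained by merging the $G_\delta$ and truncating to $[-n,n]$. It is zero if some operation is undefined. We estimate $m$ by $\hat F_1$ and $\sigma^2$ by $\hat F_2^2$.

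## 4. Results

**Definition 3.** For an estimator $\hat T$, let

$$R_1(\hat T,g)=\sup\big(E\|\hat T-m\|_{L_{p'}(D)}^{p'}\big)^{1/p'},$$

where the supremum is over all $(m,\sigma)$ satisfying A1 and A2. Define $R_2$ in the same way, with $\sigma^2$ in place of $m$.

### 4.1. Lower bounds

**Definition 4.** Let $j=3-i$. A pair $(\delta,w)\in(0,1]^2$ is *unresolved* for $F_i$ at sample size $n$ if at least one of the following holds.

- (I) $nH_i(\delta,w)\delta^a\le1$.
- (II) $n\,(H_1\vee H_2)(\delta,w)\,\delta^b\le1$.
- (III) $\delta\le w^{\beta_i}$, and some $\rho\in[\delta,1]$ satisfies both $nH_j(\rho,w)\rho^a\le1$ and $nH_i(\delta,w)\delta^2\rho^{b-2}\le1$.

Define $\alpha_i$ by

$$n^{-\alpha_i}=\sup\{\delta w^{1/p'}:(\delta,w)\text{ is unresolved}\}.\tag{4.1}$$

After taking logarithms to base $n$, this is a piecewise linear program that does not involve $n$.

Condition (I) alone gives the exponent $A(s_i,p_i;a)$. Indeed, one may assume $\delta\le w^{\beta_i}$, and the optimum then lies at $w=1$ or at $\delta=w^{\beta_i}$. Each of (I)–(III) implies $nH_i(\delta,w)\delta^2\le1$. Hence

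$$A(s_i,p_i;2)\le\alpha_i\le A(s_i,p_i;a)<1.\tag{4.2}$$

**Theorem 1.** *Let $g$ satisfy A3 and A4, let $s_k>1+1/p_k$ for $k=1,2$, and let $1\le p'<\infty$. If $M$ is large enough, depending on $g$ and the indices, there is $c>0$ such that, for $i=1,2$ and large $n$,*

$$\inf_{\hat T}R_i(\hat T,g)\ge c\,L^{-4}n^{-\alpha_i},\qquad \inf_{\hat T}\sup_{g_1\in\mathcal G}R_i(\hat T,g_1)\ge c\,L^{-4}n^{-(\alpha_i\wedge1/2)}.$$

*In the first infimum, the estimator may depend on $g$.*

### 4.2. Upper bounds

**Theorem 2.** *Assume A1–A3 and $1\le p'<\infty$. Let $\delta_0$ be the smallest level exceeding $N^{-\alpha_i}\vee\omega_n$, and let $\hat T_i$ be the resulting estimator of $m$ (for $i=1$) or of $\sigma^2$ (for $i=2$). If $g$ is known, then*

$$R_i(\hat T_i,g)\le C\,L^8n^{-\alpha_i}.$$

*If $g$ is unknown, including the types, positions and orders of its endpoints, then*

$$\sup_{g\in\mathcal G}R_i(\hat T_i,g)\le C\,L^8n^{-(\alpha_i\wedge1/2)}.$$

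**Remarks.**

1. If $a=b=2$, then $\alpha_i$ is Hoffmann's exponent $A(s_i,p_i;2)$.

2. If $b<2$, then $\alpha_i\wedge\frac12>A(s_i,p_i;2)$ for both functions and all admissible indices. To see this, note that (I) and (II) imply $nH_i\delta^b\le1$. In (III) we have $\rho\le n^{-1/3}$, so $n^{1+(2-b)/3}H_i\delta^2\le1$.

3. Let $p_1=p_2=\infty$, $\underline s=s_1\wedge s_2$ and $\bar s=s_1\vee s_2$. Then $w=1$ is optimal in (4.1). The exponents of the rougher and the smoother function are, respectively,
$$\frac{\underline s}{a\underline s+1}\wedge\frac{\bar s}{b\bar s+1}\qquad\text{and}\qquad\frac{\bar s}{b\bar s+1}\wedge\frac{\bar s}{2\bar s+1}\Big(1+\frac{(2-b)\underline s}{a\underline s+1}\Big).$$
For exponential innovations ($a=1$, $b=2$), both equal $\bar s/(2\bar s+1)$. The rougher function thus inherits the rate of the smoother one. For $a=b=7/4$, $s_1=2$ and $s_2=4$, the exponents are $4/9$ and $40/81$. So the coupled rate also occurs below the cap $1/2$.

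4. If $(s_1,p_1)=(s_2,p_2)=(s,p)$, then (III) implies (I), which implies (II). Hence $\alpha_1=\alpha_2=A(s,p;b)$.

In the last case the smoothness need not be known.

**Theorem 3.** *Fix $\beta_*\in(1,2)$ and $d$. There are estimators $\hat T_i^*$, depending only on $\beta_*$ and $d$, with the following property. Under A1–A3 with $\beta_k\ge\beta_*$ and $s_k\le d$, and for every $1\le p'<\infty$,*

$$\sup_{g\in\mathcal G}R_i(\hat T^*_i,g)\le C\,L^8n^{-(\alpha^*\wedge1/2)},\qquad\alpha^*=\min_kA(s_k,p_k;b).$$

*This matches Theorem 1 up to logarithms when $(s_1,p_1)=(s_2,p_2)$.*

The powers of $L$ have not been optimized, and for $a=b=2$ Hoffmann's logarithmic factors are smaller. We do not treat unbounded densities, or optimal adaptation to two different unknown smoothness classes.

## 5. Proofs

The symbol $\lesssim$ hides constants that depend only on the fixed parameters and, in Section 5.1, on $g$. Throughout, $n$ is large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly over the model. "W.o.p." means outside an event of negligible probability.

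### 5.1. Proof of Theorem 1

Choose constants $m_0$ and $\sigma_0>0$ such that $[-1,3]$ lies in the interior of the support of $m_0+\sigma_0\varepsilon$. The alternatives in Sections 5.1.1–5.1.3 equal $(m_0,\sigma_0)$ outside $[-1,3]$ and are uniformly within $o(1)$ of it. Their transition densities are bounded, and they are bounded below on $D$ from every starting point. So A2 holds by Lemma 1.

Take an unresolved pair with $\delta w^{1/p'}\ge n^{-\alpha_i}/2$. Then $1/(2n)\le\delta\le n^{-1/3}$. We use the first of (I), (II), (III) that holds. When $a=2$, (II) implies (I). When $b=2$, (III) implies (II). We may therefore assume $a<2$ in case (II) and $b<2$ in case (III).

#### 5.1.1. The hypercube, and cases (I) and (II)

Put $h=(H_1\vee H_2)(\delta,w)$ in case (II), and $h=H_i(\delta,w)$ otherwise. If $h>w$, which cannot happen in case (III), replace $w$ by $h$. By (3.1), we have $\delta w^{1/p_k}h^{-s_k}\le1$ for $k=i$, and for both values of $k$ in case (II).

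Let $(\gamma_1,\gamma_2)$ be the $i$th unit vector in case (I), and $(-z,1)$ otherwise. In all cases $\gamma_i\ne0$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$, put $\delta'=\delta L^{-4}$, and consider

$$(m,\sigma)(x)=(m_0,\sigma_0)+\delta'(\gamma_1,\gamma_2)\sum_{0\le l<\lfloor w/h\rfloor}\theta_l\,\varphi(x/h-l),\qquad\theta_l\in\{0,1\}.\tag{5.1}$$

We use the following standard bound. If a function is supported in an interval of length $O(w)$, and its $r$th derivative is $O(\Lambda h^{-r})$ for each $r\ge0$, then its $B_{spq}$ norm is $O(\Lambda w^{1/p}h^{-s})$. It shows that A1 holds for large $M$.

By Assouad's lemma (Tsybakov, 2009, Section 2.7), the risk is at least $c\delta'w^{1/p'}$ provided that neighbouring vertices give laws at total variation distance $o(1)$. We prove this by letting one coordinate $\theta_l$ vary in $[0,1]$.

We first regularize $g$. Let $\chi_0$ be smooth with values in $[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. To *cut* a power endpoint $z_\pm$ at scale $\eta$ is to multiply $g(x)$ by $\chi_0(|x-z_\pm|/\eta)^4$ and renormalize. This changes $g$ by $O(\eta^{a_\pm})$ in total variation.

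Call the resulting density $\tilde g$. At a small distance $r\ge\eta/2$ from the endpoint,

$$\tilde g\lesssim r^{a_\pm-1},\qquad|\tilde g'|\lesssim r^{a_\pm-2},\qquad\tilde g'^2/\tilde g\lesssim r^{a_\pm-3}.\tag{5.2}$$

For a smooth function $v$ of at most linear growth, put $\mathcal S[v]=(v\tilde g)'/\tilde g$. For the functions $v$ used below, $\mathcal S[v]$ is centred under $\tilde g$.

Suppose that the transitions from the $l$th bump use $\tilde g$. The score for $\theta_l$ is then the martingale

$$S=-\delta'\sum_t\frac{\varphi(X_t/h-l)}{\sigma(X_t)}\,\mathcal S[v](\varepsilon_{t+1}),\qquad v(x)=\gamma_1+\gamma_2x.\tag{5.3}$$

The total variation distance between $\theta_l=0$ and $\theta_l=1$ is at most $\sup_{\theta_l}(ES^2)^{1/2}$. The expected number of visits to the bump is $O(nh+1)$.

In case (I), cut all power endpoints at scale $\delta'$. By coupling, replacing $g$ by $\tilde g$ on the bump costs $O((nh+1)\delta'^a)$ in total variation. By (5.2), $ES^2\lesssim L(nh+1)\delta'^a$. Both quantities tend to zero.

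In case (II), cut $z$ at scale $n^{-2}$, and cut $\bar z$ at scale $\delta'$ if it is a power endpoint. Now $v(x)=x-z$ vanishes at $z$, so that endpoint contributes $O(1)$ to $E\mathcal S[v]^2$. The coupling costs $O(n^{-1}+(nh+1)\delta'^b)$, and $ES^2\lesssim L(nh+1)\delta'^b$. Again both tend to zero.

#### 5.1.2. Case (III)

Since $b<2$, we may increase $\rho$ until $n\ell\rho^a=1$, where $\ell=H_j(\rho,w)$. Then $\rho\le n^{-1/3}$. Since (I) fails, $1/n\le\ell\le h\le w$.

Take $\chi\in C_c^\infty(-1,1)$ equal to 1 on $[-\frac12,\frac12]$. To the function $F_j$ in (5.1), add

$$\rho\sum_{k=0}^{\lceil w/\ell\rceil}\xi_k\,\chi(x/\ell-k),$$

where the $\xi_k$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Assumption A1 still holds, because $\delta w^{1/p_j}h^{-s_j}\le\rho w^{1/p_j}\ell^{-s_j}\le1$.

The target $F_i$ does not depend on $\xi$, so Assouad's lemma applies to the mixtures over $\xi$. Cut both endpoints at scale $\eta=n^{-2}$, in all transitions. This costs $O(1/n)$. The score of the mixture is $E[S\mid X]$, where $X$ denotes the whole trajectory.

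**Lemma 2.** *Uniformly in $\theta$, we have $E\big(E[S\mid X]\big)^2\lesssim L^6\,nh\,\delta'^2\rho^{b-2}$.*

By (III), the right-hand side is at most $L^{-2}$. This proves the first bound of Theorem 1.

#### 5.1.3. Proof of Lemma 2

*Reduction to one coefficient.* Let $\zeta$ be a smooth cutoff, equal to 1 within $\rho/2$ of $\bar z$ and to 0 beyond distance $\rho$, with $|\zeta'|\lesssim1/\rho$. In (5.3), write

$$\mathcal S[v]=\mathcal S[(1-\zeta)v]+\mathcal S[\zeta v].$$

By (5.2), the first part contributes a martingale with second moment $\lesssim nh\delta'^2\rho^{b-2}$.

Write the second part as $\sum_kS_k$, where $S_k$ collects the times with $X_t\in J_k=[(k-\frac12)\ell,(k+\frac12)\ell)$. Only $O(h/\ell)$ of these terms are nonzero. We treat even $k$; odd $k$ are treated in the same way.

By Jensen's inequality, we may condition on the odd coefficients as well as on $X$. Each transition involves at most one even coefficient, so the even coefficients are then conditionally independent. Moreover, $S_k$ depends on them only through $\xi_k$.

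Let $\bar S_k$ be the conditional mean of $S_k$. For distinct even $k,k'$, it follows that $E\bar S_k\bar S_{k'}=ES_kS_{k'}$. This is zero because, given $\xi$, $S_k$ and $S_{k'}$ are martingales that never move at the same time. It therefore suffices to prove

$$E\bar S_k^2\lesssim L^6n\ell\,\delta'^2\rho^{b-2}.\tag{5.4}$$

Fix all coefficients other than $u=\xi_k$, and put

$$A_t=1_{\{X_t\in J_k\}}\,E\big[\,|\mathcal S[\zeta v](\varepsilon_{t+1})|\ \big|\ X\big].$$

Then $|\bar S_k|\lesssim\delta'\sum_tA_t$.

If $A_t\neq0$, then $X_t\in J_k$ and $X_{t+1}$ is within $C\rho$ of $m_0+\bar z\sigma_0$. For $t\ge1$, this event has probability $\lesssim\ell\rho^b\le1/n$, given $\xi$ and the past up to time $t-1$. Separating even and odd times and comparing with binomial variables, we see that w.o.p. it occurs at most $L^2$ times.

The exceptional event contributes negligibly to (5.4), because the fourth power in the cut gives $ES_k^4\le n^C$. By Cauchy–Schwarz, it remains to show that

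$$\sum_tEA_t^2\lesssim L^4n\ell\rho^{b-2}.\tag{5.5}$$

*Removing one transition.* Fix $t$ and $X_t\in J_k$. Let $p_u(y)$ be the transition density from $X_t$. Let $G_u(y)$ be the value of $|\mathcal S[\zeta v]|$ at the residual corresponding to $y$. Write the joint density of $(u,X)$ as $q(u)\,p_u(X_{t+1})$.

Only values of $X_{t+1}$ near $m_0+\bar z\sigma_0$ matter. These lie outside $[-1,3]$, where the coefficients are constant, so $q$ does not depend on $X_{t+1}$ there. As a function of $u$ and the remaining coordinates, $q$ is the density of a law $P_t$, under which the chain is restarted outside $[-1,3]$ at time $t+1$.

Thus $EA_t^2$ is the integral of $1_{\{X_t\in J_k\}}\Phi(q)$ over the remaining coordinates, where

$$\Phi(q)=\int\frac{\big(\int q(u)p_u(y)G_u(y)\,du\big)^2}{\int q(u)p_u(y)\,du}\,dy .$$

*The value of $\Phi$ on an interval.* We claim that

$$\Phi(1_K)\lesssim L^3\rho^{b-2}\quad\text{for every interval }K\subset[-1,1].\tag{5.6}$$

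Let $\Delta(u,y)$ be the signed distance from $y$ to the edge $\bar f(X_t)$, counted positive inside the support. It is affine in $y$ with slope $\pm1$. Since $\chi(X_t/\ell-k)=1$, it is also affine in $u$, with slope $\pm\rho$ or $\pm\bar z\rho$.

Split $G$ into the $O(L)$ dyadic shells $r\le\Delta<2r$, where $\eta\lesssim r\lesssim\rho$. On such a shell, (5.2) gives $pG\lesssim r^{b-2}$ and $pG^2\lesssim r^{b-3}$. For fixed $y$, the shell occupies a set of $u$ of length $O(r/\rho)$.

Put $\Delta^*(y)=\sup_{u\in K}\Delta(u,y)$. The shell contributes only when $r\le\Delta^*\lesssim\rho$. Let $C_1$ be a large constant.

- If $\Delta^*\le C_1r$, Cauchy–Schwarz bounds the integrand by the integral of $pG^2$ over the shell, which is $\lesssim r^{b-2}/\rho$. These values of $y$ form a set of length $O(r)$.
- If $\Delta^*>C_1r$ and the numerator is nonzero, then $\Delta(\cdot,y)$ covers $(\Delta^*/2,\Delta^*)$ on $K$. There $p\gtrsim\Delta^{b-1}$, so the denominator is $\gtrsim(\Delta^*)^b/\rho$. The numerator is $\lesssim(r^{b-1}/\rho)^2$.

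Integrating in $y$ and using $b\ge1$, each shell contributes $\lesssim Lr^{b-1}/\rho\lesssim L\rho^{b-2}$. Cauchy–Schwarz over the shells gives (5.6).

*From intervals to $q$.* The functional $\Phi$ is convex and positively homogeneous. The function $q$ is $C^1$ and vanishes at $\pm1$. Write $q=\int_0^\infty1_{\{q>\lambda\}}\,d\lambda$. By the coarea formula, the number of components of $\{q>\lambda\}$ integrates to $\frac12\int|q'|$. Hence $\Phi(q)\lesssim L^3\rho^{b-2}\int|q'|$, and so

$$EA_t^2\lesssim L^3\rho^{b-2}\,E_{P_t}\big[1_{\{X_t\in J_k\}}|\partial_u\log q|\big].\tag{5.7}$$

The score $\partial_u\log q$ is the sum of the prior score, which is integrable, and of the terms

$$-\rho\,\chi(X_{t'}/\ell-k)\,\sigma(X_{t'})^{-1}\mathcal S[v_0](\varepsilon_{t'+1}),\qquad t'\ne t.$$

Here $v_0(x)=1$ if $j=1$, and $v_0(x)=x$ if $j=2$.

Split $v_0$ by a cutoff at distance $\rho$ from both endpoints. By (5.2), this writes $\mathcal S[v_0]$ as a centred part with variance $\lesssim\rho^{a-2}$, plus a part with $L_1$ norm $\lesssim L\rho^{a-1}$. The sum over any deterministic range of times therefore has $L_1$ norm

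$$\lesssim(n\ell\rho^a)^{1/2}+Ln\ell\rho^a\lesssim L.$$

For the times $t'>t$, this bound also holds conditionally on $u$ and the past.

Let $t\ge1$. The event $\{X_t\in J_k\}$ has probability $O(\ell)$ given $u,X_0,\dots,X_{t-1}$. This handles the prior score and the times $t'\le t-2$. On this event the term $t'=t-1$ is $O(\rho)$, since its residual stays away from the endpoints.

The expectation in (5.7) is therefore $O(L\ell)$ for $t\ge1$, and it is $O(L)$ for $t=0$. Since $n\ell\ge1$, (5.5) follows. □

#### 5.1.4. Unknown density

Choose $v\in C_c^\infty(z_-,z_+)$ with $\int vg=0$ and $\int xvg=\int x^2vg=1$. Let $\varepsilon^*$ have density $g(1+n^{-1/2}v)$. Its standardized version belongs to $\mathcal G$ if $M$ is large.

Independent samples from $m_0+\sigma_0\varepsilon$ and from $m_0+\sigma_0\varepsilon^*$ are two admissible models with constant coefficients. Their means differ by order $n^{-1/2}$, and so do their variances. The $\chi^2$ divergence between the two samples is bounded. The two-point method gives the lower bound $cn^{-1/2}$. Together with the first bound, this proves the second. □

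### 5.2. Proof of Theorems 2 and 3

We use four lemmas, proved in Sections 5.3–5.6. Let $E_I(F)$ be the uniform distance on $I$ from $F$ to the polynomials of degree at most $d$.

**Lemma 3** (approximation). *There is a constant $C_0$ with the following property. If $h\le4H_k(\delta,w)$, the cells of length $h$ with $E_I(F_k)>C_0\delta$ have total length at most $w$.*

**Lemma 4** (pilots). *W.o.p., $\|\tilde m-m\|_\infty+\|\tilde\sigma-\sigma\|_\infty\le\tau_n$ and both sides are classified correctly. On a singular side, w.o.p.,*

$$|\tilde z_\pm-z_\pm|\le\tau_n,\qquad|\hat a_\pm-a_\pm|\lesssim n^{-1/6},\qquad|\hat c_\pm-c_\pm|\lesssim Ln^{-1/6}.$$

From now on we work on this event. Put $\vartheta_n=n^{-1/3}$ if $g$ is known, and $\vartheta_n=Ln^{-1/6}$ otherwise. Let $E_t$ denote expectation given $X_0,\dots,X_t$.

**Lemma 5** (edge statistics). *Consider a singular side, a time $t$ after the first block with $X_t\in D$, and a trial value $u$ determined by $X_0,\dots,X_t$. Put $e=(m+z_\pm\sigma)(X_t)-u$. If $|e|\lesssim n^{-1/3}$ and $n^{-2}\le R\lesssim n^{-1/3}$, then $W=W_t^\pm(u,R)$ satisfies*

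$$E_tW=R\Psi(e/R)+O\big(\vartheta_nR(1+e^2/R^2)\big),$$
$$E_tW^2\lesssim R^{2-a_\pm}(1+e^2/R^2),\qquad|W|\lesssim R^{1-a_\pm}.$$

*Moreover, w.o.p. the estimates (3.4) have error $O(\omega_n)$.*

For the statistics (3.5), put $(T,e,a^\circ)=(f,0,a)$. For the statistics (3.7), put $(T,e,a^\circ)=(\mu f+\bar\mu\bar f,\ f-\hat f,\ b)$.

**Lemma 6** (local fit). *Let $\omega_n\vee n^{-1}\le\delta\le\tau_n$ and $L\delta\le R_0\le n^{-1/3}$. Let $I$ be a cell of length $h$ such that*

$$E_I(T)\lesssim\delta,\qquad nh\delta^2R_0^{a^\circ-2}\gtrsim L^2.$$

*W.o.p., if the average of $e^2(X_t)$ over the points of the block in $I$ is $O(R_0^2/L)$, then the local fit is within $O(\delta)$ of $T$ on $I$.*

There are only polynomially many cells and levels, so these statements hold for all of them simultaneously.

*Estimated orders.* By Lemma 4, $x^{\hat a_\pm}/x^{a_\pm}\to1$ uniformly on $[1/n,1]$. So every tuning inequality also holds for the true orders, up to a factor 2. In particular, a pair with $\delta\ge1/n$ that is unresolved at size $N$ for the estimated orders is unresolved at size $N/2$ for the true ones. Hence $\delta_0\lesssim N^{-\alpha_i}\vee\omega_n$, whether or not $g$ is known. We no longer distinguish the two sets of orders.

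*Merging.* Suppose that the pilot is within $O(\tau_n)$ of $F$, and that $|G_\delta-F|\lesssim\delta$ outside a set $B_\delta$.

Fix $x$. No move is restricted before the first level $\delta$ with $x\in B_\delta$. At that moment the error is $O(\delta)$, and the remaining moves total at most $2L\delta$. If $\delta_{\min}$ is the smallest level used, the merged estimator $\hat F$ therefore satisfies

$$|\hat F-F|\lesssim L\Big(\delta_{\min}\vee\max_\delta\,\delta\,1_{B_\delta}\Big).\tag{5.8}$$

*The sharper edge.* Let $B'_\rho$ be the union of the cells of length $\ell_\rho$ on which $E_I(F_k)>C_0\rho$ for some $k$. Lemma 6 gives $|\hat f_\rho-f|\lesssim\rho$ outside $B'_\rho$. By (5.8),

$$|\hat f-f|^2\lesssim L^2V,\qquad V=(N^{-1/a}\vee\omega_n)^2+\sum_\rho\rho^21_{B'_\rho}.\tag{5.9}$$

In particular $|\hat f-f|\lesssim L\tau_n$.

Let $v\in(0,1]$ and $\rho\ge\rho(v)$, and put $v'=v(\rho(v)/\rho)^2$. Since $a+(1-2/p_k)/s_k>0$, we have $NH_k(\rho,v')\rho^a\ge1$ for both $k$. Lemma 3 then gives $|B'_\rho|\le2v'$.

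The levels below $\rho(v)$ contribute $O(\rho(v)^2)$ to $V$, and $\rho(v)\ge N^{-1/a}$. Consequently,

$$\frac1{|K|}\int_KV\le C_2L(\rho(v)\vee\omega_n)^2\qquad\text{for every }K\subset D\text{ with }|K|\ge v/2.\tag{5.10}$$

*The direct estimator.* We claim that, under (D$_k$), its error is $O(\delta)$ outside a set of measure $2w$. First discard the cells with $E_I(F_k)>C_0\delta$. By Lemma 3 they have total length at most $w$.

Suppose that $b=2$. Then $E_tZ_{k,t}=F_k(X_t)+O(\tau_n^2)$. By (5.11) and (5.13) below, the error on the remaining cells is $\lesssim\delta+\tau_n^2+L(nh)^{-1/2}\lesssim\delta$.

Suppose that $b<2$. Discard also the cells on which the mean of $V$ exceeds the bound (5.10) with $v=w_k$. Their union has measure less than $w_k/2$. If $w_k>w$, then $H_k(\delta,w)=w_k$ and each cell is longer than $w_k/2$, so there are no such cells. In either case their total length is at most $w$.

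Let $I$ be a remaining cell. Each set $B'_\rho\cap I$ is a union of cells of length at least $L^2/n$. By A2, the empirical mean of $V$ on $I$ is at most a constant times its Lebesgue mean. By (5.9), the empirical mean of $e^2$ on $I$ is therefore

$$\lesssim L^3(\delta\vee\rho(w_k))^2\le R_0^2/L.$$

Also $|T-F_k|\lesssim\omega_n\le\delta$, and (D$_k$) gives $nh\delta^2R_0^{b-2}\gtrsim L^3$. Finally $\rho(w_k)\le N^{-\beta_*/(2\beta_*+1)}\le\tau_n$, so $R_0\le n^{-1/3}$. Lemma 6 now proves the claim.

*When (D$_i$) fails.* We have $\delta w^{1/p'}=\delta_0>N^{-\alpha_i}$. So neither $(\delta,w)$ nor $(\delta,w_i)$ is unresolved at size $N$. Note also that $H_i(\delta,w_i)=H_i(\delta,w)$.

Suppose that $\rho=\rho(w_i)\ge\delta$. Since (I) fails, $NH_i(\rho,w_i)\rho^a>1$, and hence $NH_j(\rho,w_i)\rho^a=1$. The failure of (D$_i$) then gives (III) at $(\delta,w_i)$, a contradiction.

Thus $\rho(w_i)<\delta$, and the failure of (D$_i$) reads $NH_i(\delta,w)\delta^b<1$. Since (I) fails, this forces $a<b$, so Step 2 has been carried out. Since (II) fails, $NH_j(\delta,w)\delta^b>1$. Together with the failure of (I), this gives $\rho(w_j)\le\rho(w)<\delta$.

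Hence (D$_j$) holds, and $|B'_\delta|\le2w$. In this case too, $|G_\delta-F_i|\lesssim\delta$ outside a set of measure $O(w)$.

**Proof of Theorem 2.** There are $O(L)$ levels, and $\delta^{p'}w=\delta_0^{p'}$ at each of them. By (5.8), w.o.p.,

$$\|\hat F_i-F_i\|_{p'}\lesssim L^{1+1/p'}\delta_0\lesssim L^8n^{-\alpha_i}+L^2\omega_n.$$

On the same event $\hat F_2$ is bounded, so the bound passes to $\hat F_2^2-\sigma^2$. The exceptional event contributes negligibly, because of the truncation. □

**Proof of Theorem 3.** If $b<2$, apply Step 2 to each edge with its own order, and substitute the results in (3.6). If $b=2$, merge the fits $\Pi_IZ_k$ on cells of length $\ell_\rho$, with $a$ replaced by 2 in the definitions of $\ell_\rho$ and of the smallest level. Truncate and square as in Definition 2. These constructions involve only $\beta_*$ and $d$.

Put $\delta_*=2N^{-\alpha^*}\vee\omega_n$. For $\rho\ge\delta_*$ and $w=(\delta_*/\rho)^{p'}$, the computation preceding (4.2) gives $NH_k(\rho,w)\rho^b>1$ for both $k$.

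By Lemma 3, together with Lemma 6 or (5.13), each estimator at level $\rho$ has error $O(\rho)$ outside a set of measure $2w$. The smallest level is $O(\delta_*)$. Thus (5.8) bounds the $L_{p'}$ error by $CL^2\delta_*$, and we conclude as before. □

### 5.3. Proof of Lemma 3

Composition with a smooth function maps bounded subsets of $B_{spq}\cap L_\infty$ on $D$ into bounded subsets of $B_{spq}$ (Runst and Sickel, 1996, Section 5.3). Hence $\sigma$ lies in a fixed ball of $B_{s_2p_2q_2}$.

We drop the index $k$. By Whitney's theorem (DeVore and Lorentz, 1993), there are piecewise polynomials $P_h$ on the cells of length $h$ with $\|F-P_h\|_p\lesssim h^s$. Expand $F-P_h$ as the sum over $r\ge0$ of $P_{2^{-r-1}h}-P_{2^{-r}h}$. Equivalence of norms on polynomials gives

$$\big\|(E_I(F))_{|I|=h}\big\|_{\ell_p}\lesssim\sum_{r\ge0}(2^{-r}h)^{s-1/p}\lesssim h^\beta.$$

If $h\le4\delta^{1/\beta}$, no cell has $E_I(F)>C_0\delta$ when $C_0$ is large. Otherwise $p<\infty$ and $h^s\lesssim\delta w^{1/p}$. The total length of such cells is then at most $Ch^{sp}(C_0\delta)^{-p}\le w$. □

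### 5.4. Proof of Lemma 4

We first record two general bounds.

By A2, w.o.p. every cell with $n|I|\ge L^2$ is visited of order $n|I|$ times in each block. A polynomial of degree at most $d$ exceeds half its maximum modulus on a subcell of fixed relative length. So the normalized Gram matrices are uniformly invertible when $n|I|\ge L^3$. Let $\phi_0,\dots,\phi_d$ be the monomials rescaled to $I$. Then

$$\|\Pi_IU\|_{\infty,I}\lesssim\max_r\frac1{n|I|}\Big|\sum_{X_t\in I}\phi_r(X_t)U_t\Big|.\tag{5.11}$$

Freedman's (1975) inequality states that a martingale $\mathcal M$ with increments bounded by $B$ satisfies

$$P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le v)\le2\exp\{-x^2/(2v+2Bx)\}.$$

Hence, w.o.p.,

$$\langle\mathcal M\rangle\le v\quad\Longrightarrow\quad|\mathcal M|\lesssim L\sqrt v+L^2B.\tag{5.12}$$

Truncating the innovations at $L^2$ has a negligible effect. So, for $U=Y$, $Y^2$ or $Z_2$, and for $n|I|\ge n^{1/3}$, w.o.p.,

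$$\|\Pi_I(U_t-E_tU_t)\|_{\infty,I}\lesssim L(n|I|)^{-1/2}.\tag{5.13}$$

For $Z_2$ this is used only after the first block, on the event of Lemma 4.

The functions $m$ and $m^2+\sigma^2$ lie in fixed balls of $C^{\beta_*}$. By (5.11) and (5.13), the pilots have error $O(Ln^{-\beta_*/(2\beta_*+1)})$. Each residual therefore differs from its innovation by $o(\tau_n)$.

The innovations that follow successive visits to $D$ are i.i.d. We apply Bernstein's inequality, with a union bound over the sample size and over a grid of quantiles. W.o.p., every interval of probability $\lambda$ has empirical mass

$$\lambda+O\big(L\sqrt{\lambda/n}+L^2/n\big).$$

Consider a singular side. The extreme innovation is within $O((L^2/n)^{1/a_\pm})=o(\tau_n)$ of $z_\pm$. Since $\tau_n\le y_n^2$, we obtain

$$Q_\pm(y)=(c_\pm/a_\pm)\,y^{a_\pm}(1+O(y_n)),\qquad y\in\{y_n,2y_n\}.$$

So the side is declared singular, and the stated bounds follow.

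Consider a regular side, say the right one, and let $z^*$ be the largest of these innovations. Then $z^*\ge c$ and $\int_{z^*}^\infty g\lesssim L^2/n$. Hence $g\lesssim L^2/(ny_n)$ at some point of $[z^*,z^*+y_n]$. By the Hölder condition, $g\lesssim y_n$ on $[z^*-2y_n,z^*]$. Thus $Q_+(y_n)\lesssim y_n^2$, and the side is declared regular. □

### 5.5. Proof of Lemma 5

We drop the subscript $\pm$. By (3.2) and the Beta integral,

$$\int_0^\infty\psi_a(r+x)\,x^{a-1}dx=\int_0^\infty\Psi''(r+y)\,y\,dy=\Psi(r)\qquad\text{for all }r\in\mathbb R.\tag{5.14}$$

The function $\psi_a$ vanishes on $[2,\infty)$. Both $\psi_a$ and $\partial_a\psi_a$ are bounded, locally uniformly in $a\in[1,2)$. For arguments below $-3$, this follows by integrating twice by parts in (3.2).

The argument of $\psi$ in (3.3) is $r+\Delta/R$, where $r=\mp e/R$ and $\Delta=\sigma(X_t)|z-\varepsilon_{t+1}|$. Only the values $\Delta\le2R+|e|\lesssim n^{-1/3}$ contribute. On that range, $\Delta$ has density

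$$c\,\sigma(X_t)^{-a}x^{a-1}\big(1+O(n^{-1/3})\big).$$

The range has probability $\lesssim R^a(1+|r|)^a\lesssim R^a(1+r^2)$. This gives the bounds on $|W|$ and $E_tW^2$.

By Lemma 4, replacing $\hat a,\hat c,\tilde\sigma$ by their true values changes $W$ by $O(\vartheta_nR^{1-a})$, and only on that range. Then (5.14) gives the mean $\mp R\Psi(\mp e/R)=R\Psi(e/R)$, with the stated error.

In (3.4) we have $|e|\lesssim\tau_n$ and $R=n^{-1/3}$, so $R\Psi(e/R)=e$. The terms of the numerator have conditional mean $z\sigma(X_t)+O(\omega_n)$. Those of the denominator have conditional mean $\sigma(X_t)+O(\tau_n^2)$. All have bounded variance and are $O(n^{1/3})$ after truncation. By (5.12), $|\hat z-z|\lesssim\omega_n$. □

### 5.6. Proof of Lemma 6

Consider a candidate $P$ and a scale $R$ with $\|T-P\|_{\infty,I}\le R/2$.

For (3.7), Lemma 5 shows that the leading term of $E_tU_t(P,R)$ is

$$R\Psi\Big(\frac{\mu e}R\Big)+R\Psi\Big(\frac{T-P-\mu e}R\Big)=\lambda_t\,(T-P),$$

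where all functions are evaluated at $X_t$. Since $\Psi$ is odd, $\lambda_t$ is a difference quotient of $\Psi$. It is therefore bounded, however large $e/R$ may be. It equals 1 when $|\mu e|\le R/2$, which holds for all but a fraction $O(1/L)$ of the points in $I$. For (3.5), the leading term is $T-P$, and we put $\lambda_t=1$.

The remainders in Lemma 5 average to $O(\vartheta_nR)$. If $g$ is unknown, this is $O(\omega_n)=O(\delta)$. If $g$ is known, it is $O(R^{1-a^\circ/2}n^{-1/2})$, because $R^{a^\circ/2}\le n^{-1/6}$.

The martingale parts have bracket $\lesssim nhR^{2-a^\circ}$ and increments $\lesssim R^{1-a^\circ}$. Also $nhR^{a^\circ}\gtrsim L^2$. By (5.11) and (5.12), they contribute

$$\lesssim LR^{1-a^\circ/2}(nh)^{-1/2}\lesssim\delta(R/R_0)^{1-a^\circ/2}\le\delta R/R_0.$$

This holds simultaneously for the polynomially many pairs $(P,R)$.

Choose a candidate $P^*$ within $O(\delta)$ of $T$. One exists because the pilot is within $O(\tau_n)$ of $T$. The operator $\Pi_I$ reproduces polynomials, so (5.11) gives

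$$\big\|\Pi_IU(P,R)-(P^*-P)\big\|_{\infty,I}\lesssim L^{-1}\|P^*-P\|_{\infty,I}+\delta R/R_0.\tag{5.15}$$

This applies to $P=P^*$ at every scale. So the criterion of Definition 1 is $O(\delta/R_0)$ at $P^*$, and hence also at the minimizer $\hat P$.

At the largest scale $R$ we have $\|T-\hat P\|_{\infty,I}\le CL\tau_n\le R/2$. Whenever $\|T-\hat P\|_{\infty,I}\le R/2$, (5.15) improves the bound to

$$\|T-\hat P\|_{\infty,I}\le C\delta R/R_0\le R/4,$$

where $C$ does not depend on $R$. We may therefore halve the scale repeatedly. At $R=R_0$ we obtain $\|T-\hat P\|_{\infty,I}\le C\delta$. □

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud, Y., Birgé, L., Sart, M., 2017. A new method for estimation and model selection: ρ-estimation. Invent. Math. 207, 425–517.

Baraud, Y., Comte, F., Viennet, G., 2001. Adaptive estimation in autoregression or β-mixing regression via model selection. Ann. Statist. 29, 839–875.

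Chichignoud, M., 2012. Minimax and minimax adaptive estimation in multiplicative regression: locally Bayesian approach. Probab. Theory Related Fields 153, 543–586.

Comte, F., Rozenholc, Y., 2002. Adaptive estimation of mean and volatility functions in (auto-)regressive models. Stochastic Process. Appl. 97, 111–145.

Davis, R.A., McCormick, W.P., 1989. Estimation for first-order autoregressive processes with positive or bounded innovations. Stochastic Process. Appl. 31, 237–250.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer, Berlin.

Freedman, D.A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100–118.

Härdle, W., Park, B.U., Tsybakov, A.B., 1995. Estimation of non-sharp support boundaries. J. Multivariate Anal. 55, 205–218.

Hoffmann, M., 1999. On nonparametric estimation in nonlinear AR(1)-models. Statist. Probab. Lett. 44, 29–45.

Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory. Springer, New York.

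Jirak, M., Meister, A., Reiß, M., 2014. Adaptive function estimation in nonparametric regression with one-sided errors. Ann. Statist. 42, 1970–2002.

Lepski, O.V., Mammen, E., Spokoiny, V.G., 1997. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Statist. 25, 929–947.

Meister, A., Reiß, M., 2013. Asymptotic equivalence for nonparametric regression with non-regular errors. Probab. Theory Related Fields 155, 201–229.

Reiß, M., Selk, L., 2017. Efficient estimation of functionals in nonparametric boundary models. Bernoulli 23, 1022–1055.

Runst, T., Sickel, W., 1996. Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. De Gruyter, Berlin.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

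Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.
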